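# The price of a robust reparameterization gradient is a factor of four

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio (LR) gradient has bounded variance on bounded objectives, however chaotic they are. The reparameterization (RP) gradient has dimension-free variance on Lipschitz objectives. We ask what it costs an exactly unbiased estimator to have both properties, and show that the answer is a factor of four. Every probability flow estimator with square-integrable weights can be made robust at this price, and it then remains unbiased even for discontinuous objectives and incorrect gradients. For a Gaussian mean in dimension $d$, a budget polynomial in $d$ gives one estimator that matches LR on all bounded objectives and is within a factor of four of RP on Lipschitz ones. No adaptive method improves the constant. Estimators that are linear, or that use independent samples, lose a factor of $d$ instead, up to logarithms.

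## 1 INTRODUCTION

LR gradients (Glynn, 1990; Williams, 1992) and RP gradients (Kingma and Welling, 2014; Rezende et al., 2014) are the two standard estimators of $G(\phi)=\nabla_\theta\mathbb E_{p(x;\theta)}[\phi(x)]$. For $p=\mathcal N(\theta,I_d)$ at $\theta=0$, which we call the *Gaussian case*, they are

$$E_{\rm LR}=x\,\phi(x),\qquad E_{\rm RP}=\nabla\phi(x).$$

If $|\phi|\le1$, the variance of LR is at most $d$, whatever the shape of $\phi$. If $\phi$ is 1-Lipschitz, the variance of RP is at most $1$. However, RP has no variance bound over $|\phi|\le 1$, as $\phi(x)=\sin(kx_1)$ shows, and this failure occurs in chaotic systems (Parmas et al., 2018). Parmas and Sugiyama (2021) characterized all single-sample estimators that combine $\phi$ and $\nabla\phi$ linearly, and proposed this space as the place to look for better ones.

Call an estimator *robust* if, like LR, its variance is bounded over $|\phi|\le1$. How much of the accuracy of RP can a robust unbiased estimator keep? The table gives the answer in the Gaussian case with $n$ queries, as $d\to\infty$ with $n/d\to\infty$ and $\log n=o(\sqrt d)$.

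| Unbiased estimators | Least possible $n\,\times$ worst variance on bounded 1-Lipschitz $\phi$ |
|---|---|
| All | $1+o(1)$ |
| Robust | $4+o(1)$ |
| Robust and linear | between $\Omega(d/\log^2n)$ and $d$ |
| Robust, with independent samples | between $\Omega(d/\log^2n)$ and $d$ |

Thus the two advantages can be combined, but only by giving up both linearity and independent sampling. We (i) make an arbitrary flow estimator robust at a factor of four (Thm. 1), (ii) compete with LR and RP on each individual objective (Thm. 2), and (iii) prove the lower bounds in the table (Thm. 3). Sec. 5 applies these results to existing methods.

## 2 PRELIMINARIES

Sec. 2.1 states the problem, and Sec. 2.2 recalls flow estimators. Sec. 2.3 discusses earlier work. Sec. 2.4 proves the fact about Lipschitz functions that the construction needs.

### 2.1 Setup

Fix $\theta$, assume $\nabla_\theta p\in L^1(\mathbb R^d)$, and write $G(\phi)=\int\phi\,\nabla_\theta p\,dx$. Let $\mathcal B$ be the set of smooth functions with $|\phi|\le1$ and bounded gradient. Let $\mathcal B_L$ be the subset with $|\nabla\phi|\le L$, where $L\ge1$. Vectors have the Euclidean norm, matrices have the operator norm, and $\mathbb V[T]=\mathbb E|T-\mathbb ET|^2$.

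An *estimator with budget $n$* draws a random seed and makes at most $n$ queries. A query at $x_t$ returns $\phi(x_t)$ and $\nabla\phi(x_t)$. Each query point, and the output $T$, is a Borel function of the seed and the preceding answers. The estimator is:

- *unbiased* if $\mathbb ET=G(\phi)$ for all $\phi\in\mathcal B$;
- *robust* if $\sup_{\phi\in\mathcal B}\mathbb V[T]<\infty$;
- *linear* if $T=\sum_t\big(U_t\nabla\phi(x_t)+\psi_t\phi(x_t)\big)$, where all points and weights depend only on the seed.

**Problem statement.** *Among robust unbiased estimators with budget $n$, how small can the variance be on Lipschitz objectives?*

### 2.2 Probability Flow Estimators

Stacking the estimators of Parmas and Sugiyama (2021) over the coordinates of $\theta$ gives

$$E=U(x)\nabla\phi(x)+\psi(x)\phi(x),\quad x\sim q,\qquad q\psi=\nabla_\theta p+\nabla\cdot W,\quad W:=qU. \tag{1}$$

The divergence acts on rows, in the sense of distributions. LR has $U=0$, and the pathwise estimators of Jankowiak and Obermeyer (2018) have $\psi=0$. We assume $\mathbb E_q[\|U\|^2+|\psi|^2]<\infty$ and write $V_E(\phi)=\mathbb V[E]$.

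Both $W$ and $\nabla\cdot W$ are then integrable. Mollifying and cutting off $F$ therefore gives

$$\int W\nabla F=-\int F\,\nabla\cdot W\qquad\text{for every bounded Lipschitz }F. \tag{2}$$

In particular, $E$ is unbiased.

### 2.3 Prior Work on Combining LR and RP

**Weighting and switching:** Parmas et al. (2018) weight LR and RP by their inverse empirical variances. Suh et al. (2022) show that rare large gradients can mislead these weights, and add a confidence test based on LR. Onoda et al. (2026) propose a test based on the variances of values and gradients. These methods come with no guarantee of exact unbiasedness.

**Unbiased corrections:** Lee et al. (2018) correct RP by sampling known surfaces of discontinuity. The closest work to ours is that of Scheffler et al. (2026), who add an LR estimate of a linear residual to RP. Their estimator is unbiased under unknown discontinuities, and it has small variance when the objective is nearly quadratic over the sampling range. It is not robust in our sense (Sec. 5).

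**Ideas that we borrow:** Estimating a telescoping sum by one random term is standard (Rhee and Glynn, 2015). Blanchet and Glynn (2015) compare a nonlinear function of an average with its values on two halves, and Ma and Huang (2025) telescope finite differences to estimate a pointwise gradient. Lemma 1 is an elementary form of quantitative differentiation (Dorronsoro, 1985). Lemma 2 uses the fact that a tiny function can have almost arbitrary gradients (Alberti, 1991). Our lower bound is a Cramér–Rao argument averaged over a prior, in the spirit of Godambe and Joshi (1965). Duchi et al. (2015) proved dimension-dependent lower bounds for optimization from values alone; our estimators also see exact gradients.

### 2.4 Dyadic Cubes and Chords

Let $x$ be uniform in a cube $Q_0=z+[0,b)^d$, and let $Q_j$ be the dyadic subcube of side $b2^{-j}$ containing $x$. Let $M_{j,i}$ be the difference quotient of $\phi$ between the ends of the chord of $Q_j$ through $x$ in direction $i$. Let $M^-_{j,i}$ and $M^+_{j,i}$ be the quotients on the two halves of that chord. As vectors,

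$$M_j=\tfrac12(M_j^-+M_j^+). \tag{3}$$

For smooth $\phi$, let $A_j$ be the average of $\nabla\phi$ over $Q_j$.

**Lemma 1 (Finite differences are accurate at most scales).** *If $\phi\in\mathcal B_L$, $K\ge1$ and $\ell=\lceil\log_2(2dK)\rceil$, then*

$$\frac1K\sum_{j=1}^K\mathbb E|M_j-A_j|^2\le\frac{4L^2\ell}{K}.$$

*Proof.* Consider the tube whose $i$th side is that of $Q_j$ and whose other sides are those of $Q_{j+\ell}$. Let $B_{j,i}$ be the average of $\partial_i\phi$ over this tube. It is an average of difference quotients along chords within distance $\sqrt d\,b2^{-j-\ell}$ of the chord through $x$. Hence $|M_{j,i}-B_{j,i}|\le2L\sqrt d\,2^{-\ell}$, and $|M_j-B_j|^2\le L^2/K^2$.

The tube is a union of cubes of level $j+\ell$, and it determines $Q_j$. So $B_{j,i}-A_{j,i}$ is the conditional expectation of $A_{j+\ell,i}-A_{j,i}$ given the tube. Since $(A_j)$ is a martingale,

$$\mathbb E|B_j-A_j|^2\le\mathbb E|A_{j+\ell}|^2-\mathbb E|A_j|^2.$$

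The right-hand sides sum to at most $\ell L^2$. The average in the lemma is therefore at most $2L^2/K^2+2L^2\ell/K$. ∎

## 3 AN "AUDIT" VIEW OF CLIPPED GRADIENTS

Let $c$ clip each coordinate of a vector to $[-L,L]$. Clipping RP bounds its variance and changes nothing on $\mathcal B_L$, but it creates bias elsewhere. For example, on a fine staircase almost every sampled gradient is zero, although the function rises. An LR correction would detect this, at the price of bringing back the variance of LR. We instead "audit" the gradients inside one small random cube.

**Comparing gradients with values:** The vector $M_j$ costs $2d$ queries. By Lemma 1, at a random scale it is almost the average gradient of the cube. Subtracting the mean of $m$ gradients sampled in that cube leaves only noise of variance $O(1/m)$.

**Clipping the audit:** Finite differences at small scales can be huge, so we clip them too. The resulting bias is a sum over scales of the expectations of

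$$\Delta_j=c(M_j)-\tfrac12\big(c(M_j^-)+c(M_j^+)\big),$$

plus a term at the top scale. These quantities are always bounded. By Eq. (3), they are *identically zero* on $\mathcal B_L$, so correcting this bias adds no variance there.

**Why four:** With $n_1$ queries for RP and $n_2$ for the audit, the variance is at most about $V_{\rm RP}(1/n_1+1/n_2)$. An even split gives $4V_{\rm RP}/n$. Thm. 3 will show that no way of sharing queries does better in the worst case.

## 4 ROBUST PROBABILITY FLOW GRADIENTS

Fix a flow estimator $E$ and parameters $m,b,K$. We allow $\phi$ to be any Borel function with $|\phi|\le1$, and we allow the reported gradient to be any Borel field $h$. The estimator is a sum of three independent terms, $T=T_1+T_2+T_3$.

**Clipped estimator:** For independent $y_1,\dots,y_m\sim q$, set

$$T_1=\frac1m\sum_{t=1}^m\big[U(y_t)c(h(y_t))+\psi(y_t)\phi(y_t)\big].$$

By Eq. (1),

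$$\mathbb ET_1=G(\phi)+\int\big(Wc(h)+\phi\,\nabla\cdot W\big). \tag{4}$$

**Audit:** Draw $z\sim q$, and draw $x$ uniformly in $z+[0,b)^d$. Independently, draw $J$ uniformly in $\{1,\dots,K\}$, and then $I$ uniformly in $\{0,\dots,J-1\}$. Draw $x_1,\dots,x_m$ independently and uniformly in $Q_J$. Set

$$Y=M_0-c(M_0)+J\Delta_I+c(M_J),\qquad T_2=U(z)\Big(Y-\frac1m\sum_{t=1}^mc(h(x_t))\Big).$$

Given a chord at level $j$, the next chord is equally likely to be either half. Thus $\mathbb E[\Delta_j\mid z]=\mathbb E[c(M_j)-c(M_{j+1})\mid z]$, and telescoping gives $\mathbb E[Y\mid z]=\mathbb E[M_0\mid z]$.

Let $y$ be uniform in $[0,b)^d$, and put $W_b=\mathbb E_y[W(\cdot-y)]$. The function $F(z)=\mathbb E_y[\phi(z+y)]$ is bounded and Lipschitz. Its gradient is $\mathbb E[M_0\mid z]$ almost everywhere, by the fundamental theorem of calculus along coordinate lines. Also, each $x_t$ has the law of $z+y$ given $z$. Eq. (2) now yields

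$$\mathbb ET_2=-\int\big(W_b\,c(h)+\phi\,\nabla\cdot W_b\big). \tag{5}$$

**Remainder:** Put $Z=W-W_b$, $\rho=\|Z\|+|\nabla\cdot Z|$ and $\kappa_b=\int\rho$. Translation is continuous in $L^1$, so $\kappa_b\to0$ as $b\to0$. Draw one point from the density $\rho/\kappa_b$, and evaluate there

$$T_3=-\frac{\kappa_b}{\rho}\big(Zc(h)+\phi\,\nabla\cdot Z\big). \tag{6}$$

If $\kappa_b=0$, set $T_3=0$.

**Theorem 1 (Every flow estimator can be made robust).** *The estimator $T$ has budget $2m+7d+1$. It satisfies $\mathbb ET=G(\phi)$ for every Borel $|\phi|\le1$ and every Borel $h$, with a second moment bounded uniformly in $\phi$ and $h$. For any $\varepsilon>0$, one can choose $b$ and $K$ so that, when $h=\nabla\phi$,*

$$\mathbb V[T]\le\frac{2V_E(\phi)+\varepsilon}{m}\qquad\text{for all }\phi\in\mathcal B_L.$$

*Proof.* The vectors $M_0$, $\Delta_I$ and $M_J$ need $2d$, $3d$ and $2d$ queries, which gives the budget. Eqs. (4)–(6) give unbiasedness. The second moment is uniformly bounded because $U,\psi\in L^2(q)$ and

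$$|c(h)|\le L\sqrt d,\qquad |T_2|\le\|U(z)\|\sqrt d\,\big(2/b+(2K+2)L\big),\qquad |T_3|\le\kappa_bL\sqrt d. \tag{7}$$

Now let $\phi\in\mathcal B_L$ and $h=\nabla\phi$. No clipping occurs, so $\mathbb V[T_1]=V_E/m$ and $Y=M_J$. Write

$$T_2=U(z)(M_J-A_J)+U(z)\Big(A_J-\frac1m\sum_t\nabla\phi(x_t)\Big).$$

Given $(z,x,J)$, the second part is centered, so it is orthogonal to the first. Its second moment is at most

$$\frac1m\,\mathbb E\big|U(z)\nabla\phi(z+y)+\psi(z)\phi(z)-G\big|^2.$$

Write $\tau_y$ for translation by $y$. For fixed $y$, the expectation above is the squared $L^2(dx)$ norm of

$$\tau_y(\sqrt q\,U)\,\nabla\phi+\tau_y(\sqrt q\,\psi)\,\tau_y\phi-(\tau_y\sqrt q)\,G. \tag{8}$$

At $y=0$ this norm is $\sqrt{V_E}$. Translation is continuous in $L^2$, and we have $|\nabla\phi|\le L$, $|\tau_y\phi-\phi|\le L|y|$ and $|G|\le\|\nabla_\theta p\|_1$. So the norm is at most $\sqrt{V_E}+\gamma_b$, where $\gamma_b\to0$ does not depend on $\phi$. Together with Lemma 1,

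$$\mathbb V[T]\le\frac{V_E+(\sqrt{V_E}+\gamma_b)^2}{m}+\frac{4L^2\ell}{K}\,\mathbb E_q\|U\|^2+\kappa_b^2L^2d. \tag{9}$$

Since $V_E$ is bounded on $\mathcal B_L$, it suffices to take $b$ small and $K$ large. ∎

For a budget $n\gg d$, the bound is essentially $4V_E/n$. Outside $\mathcal B_L$ the variance is bounded, but it may exceed that of LR. However, in the Gaussian case $T$ is itself bounded, so its empirical variance can be trusted, unlike that of RP. A pilot run can then choose between $T$ and LR.

**Theorem 2 (Competing with both LR and RP).** *There is an absolute constant $C$ with the following property. In the Gaussian case, for $\varepsilon\in(0,1)$ and $n\ge(2dL/\varepsilon)^C$, there is an estimator with budget $n$ such that*

$$\mathbb ET=G(\phi),\qquad n\,\mathbb V[T]\le V_{\rm LR}(\phi)+\varepsilon$$

*for every Borel $|\phi|\le1$ and every Borel $h$. If $\phi\in\mathcal B_L$ and $h=\nabla\phi$, the same estimator satisfies*

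$$n\,\mathbb V[T]\le\min\{V_{\rm LR}(\phi),\,4V_{\rm RP}(\phi)\}+\varepsilon.$$

*Proof.* See App. A.1. ∎

**Characterizing the price of robustness:** In the Gaussian case, define $\mathcal R(T)=n\sup_{\phi\in\mathcal B_1}\mathbb V[T]$. We say that $T$ *uses groups of size $s$* if its query points are drawn in advance, in mutually independent groups of at most $s$ points. Its output may be any function of all the answers. Independent sampling has $s=1$, and antithetic sampling has $s=2$.

**Theorem 3 (The factor four is optimal).** *Let $d\to\infty$ with $\log n=o(\sqrt d)$. There is an absolute $c_0>0$ such that, for large $d$, every unbiased estimator with budget $n$ satisfies the following.*

*(a) $\mathcal R(T)\ge1-o(1)$.*

*(b) If $T$ is robust, then $\mathcal R(T)\ge4-o(1)$.*

*(c) If $T$ is robust, and either uses groups of size $s$ or has $n\le s$, then $\mathcal R(T)\ge c_0d/(s+\log^2(2n))$.*

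*(d) If $T$ is robust and linear, then it almost surely gives total weight zero to the gradient at each queried point, and $\mathcal R(T)\ge c_0d/\log^2(2n)$.*

*Conversely, RP attains (a), and Thm. 1 attains (b) when $n/d\to\infty$. For every $s\le n$, some robust unbiased estimator with groups of size $s$ has $\mathcal R=O(1+d/s)$. LR is robust and linear, with $\mathcal R\le d$.*

*Proof.* See App. A.2 for the upper bounds, and Apps. B and C for the lower bounds. ∎

Part (b) allows the variance bound over $\mathcal B$ to be arbitrarily large. It also shows that the constant in Thm. 2 cannot be lowered. Part (c) shows that a bounded price requires coupling on the order of $d$ queries.

## 5 BENEFIT OF KNOWING THE PRICE

Thm. 3 rules out whole families of designs without any analysis of their details.

**Case study 1 (Better weights and better tests).** *Draw independent Gaussian samples, and use their values and gradients to decide how far to trust RP.*

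This is the design behind the weighting and switching methods in Sec. 2.3. By part (c), every such rule is biased, or is not robust, or has $\mathcal R=\Omega(d/\log^2n)$. A better test cannot avoid all three outcomes; the sampling scheme must change.

**Case study 2 (Gradients as control variates).** *Average the gradients over antithetic pairs, and add an LR estimate of the residual.*

The estimator of Scheffler et al. (2026) has this form. It is linear and has nonzero gradient weights, so it is not robust, by part (d). Any robust unbiased modification that keeps its independent pairs falls under part (c). Its worst-case variance on Lipschitz objectives then improves on that of LR by at most a logarithmic factor $O(\log^2 n)$.

## 6 CONCLUSIONS

An unbiased estimator can have the robustness of LR while losing only a factor of four against RP, and this factor is optimal. Such an estimator must be nonlinear and must couple many queries, so it lies outside the space of flow estimators in two separate ways.

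The results concern query complexity in exact arithmetic. The audit uses very small finite differences, and the exponent in Thm. 2 is large. The comparison with RP assumes a Lipschitz bound, and the lower bounds assume a Gaussian mean and a fixed budget. Relaxing these assumptions, and removing the logarithms in Thm. 3(c) and (d), remain open.

## A Upper bounds in the Gaussian case

### A.1 Proof of Theorem 2

Here "polynomial" means bounded by an absolute power of $2dL/\varepsilon$.

**The two blocks:** Apply Sec. 4 to RP, so that $q=p$, $U=I_d$ and $\psi=0$. For a unit vector $e$, direct Gaussian integration and Cauchy–Schwarz give

$$\|\partial_e\sqrt p\|_2=\tfrac12,\qquad\|\partial_ep\|_1\le1,\qquad\|\partial_e\nabla p\|_1\le\sqrt{d+1}.$$

Expression (8) equals $(\tau_y\sqrt p)(\nabla\phi-G)$, and $|y|\le b\sqrt d$. We can therefore take $\gamma_b=Lb\sqrt d$, and we have $\kappa_b\le3bd$.

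Let $m=\lceil4d/\varepsilon\rceil$ and $N=2m+7d+1\le2(1+\varepsilon)m$. By Eq. (9), polynomial values of $1/b$ and $K$ give an estimator $X_1$ with budget $N$ such that

$$N\,\mathbb V[X_1]\le4(1+\varepsilon)V_{\rm RP}+\varepsilon\qquad\text{on }\mathcal B_L.$$

Let $X_0$ be the mean of $N$ independent LR samples. Both blocks are unbiased for all $\phi$ and $h$. By Eq. (7) and $\mathbb E|x|^4=d(d+2)$, there is a polynomial $\Lambda$ with $\mathbb E|X_i|^4\le\Lambda^4$ for all $\phi$ and $h$.

**The pilot:** Put $v_i=\mathbb V[X_i]$. Let $\hat v_i$ be the mean of $P$ independent copies of $|X_i-X_i'|^2/2$, where $X_i'$ is an independent copy of $X_i$. Then $\mathbb E|\hat v_i-v_i|\le2\Lambda^2/\sqrt P$. Take $P=\lceil(4N\Lambda^2/\varepsilon)^2\rceil$. The index $\hat\imath$ minimizing $\hat v_i$ satisfies

$$N\,\mathbb Ev_{\hat\imath}\le N\min_iv_i+\varepsilon.$$

Output the mean of $\lfloor n/N\rfloor-4P$ fresh copies of $X_{\hat\imath}$. This is unbiased given the pilot. If $n\ge2(4P+1)N/\varepsilon$, there are at least $n/((1+\varepsilon)N)$ copies.

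Let $V^*$ be the benchmark in the theorem, namely $V_{\rm LR}$ or $\min\{V_{\rm LR},4V_{\rm RP}\}$. Since $V^*\le d$,

$$n\,\mathbb V[T]\le(1+\varepsilon)\big((1+\varepsilon)V^*+2\varepsilon\big)\le V^*+7d\varepsilon.$$

Replace $\varepsilon$ by $\varepsilon/(7d)$. ∎

### A.2 The converse statements in Theorem 3

On $\mathcal B_1$ we have $V_{\rm RP}\le1$ and $V_{\rm LR}\le d$. For (b), apply Thm. 1 to RP with $m=\lfloor(n-7d-1)/2\rfloor$ and $\varepsilon\to0$.

For groups of size $s<10$, use LR. Otherwise put $m=\lfloor s/10\rfloor$ and $d'=\min(d,m)$. Compute $T_2$ only on a uniformly random set of $d'$ coordinates, multiply these by $d/d'$, and set the others to zero. This preserves its mean and multiplies its second moment by $d/d'$. The block uses $2m+7d'+1\le s$ queries. For small $b$ and large $K$, its variance on $\mathcal B_1$ is $O((1+d/m)/m)$. Average $\lfloor n/s\rfloor$ independent blocks. ∎

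## B Smooth objectives can imitate false gradients

We may assume that the estimator queries exactly $n$ distinct points. A repeated query can be answered from memory. Spare queries can be placed at new points with first coordinate zero, and their answers ignored. A *transcript* consists of the seed, the points and the answers.

A tiny, rapidly varying perturbation can change gradients almost arbitrarily. However, an adaptive estimator sees exact values and might detect it. We hide it under a random *mask*.

Enumerate the balls with rational centers and radii. Let $H_k$ be smooth, equal to one on the $k$th ball, and zero outside its double. Given $\delta\in(0,1/20]$, set

$$\zeta=\sum_k e_k\xi_kH_k,$$

where the $\xi_k$ are independent and uniform on $[-1,1]$. Choose $e_k>0$ so small that the series converges uniformly with all derivatives, $|\zeta|\le\delta/n$ and $|\nabla\zeta|\le\delta$.

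Let $f\in\mathcal B$ satisfy $|f|\le1/2$. Let $\nu_x$ be probability laws on the ball of radius $R$, continuous in $x$ in total variation. In the *noisy run*, the query $x_t$ is answered by

$$\big((f+\zeta)(x_t),\ \nabla(f+\zeta)(x_t)+\eta_t\big),$$

where $\eta_t\sim\nu_{x_t}$ is drawn afresh. The noise need not have mean zero.

**Lemma 2 (Imitation).** *There are random smooth functions $\omega_l$, independent of $\zeta$ and the seed, with bounded gradients and $|\omega_l|\le O(1/l)$, such that the transcript on the objective $f+\zeta+\omega_l$ converges in total variation to that of the noisy run as $l\to\infty$. If $\nu_x=\nu$ is constant and symmetric, one can also arrange $|\nabla\omega_l|\le R+1/l$.*

*Proof.* Take a uniformly shifted grid of cubes of side $1/l$. In each cube $C$, with center $x_C$, take a smooth cutoff $0\le\chi_C\le1$ supported in its interior. Let it equal one on an open core of relative volume $1-1/l$, and let all these cutoffs be translates of each other. Draw independent $\eta_C\sim\nu_{x_C}$ and set

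$$\omega_l(x)=\sum_C\chi_C(x)\,\eta_C\cdot(x-x_C).$$

In the symmetric case, use instead

$$\omega_l(x)=\sum_C\chi_C(x)\,\epsilon\,\Phi\big(\eta_C\cdot x/\epsilon+\varphi_C\big),\qquad\epsilon=\frac1{l(1+\|\nabla\chi_C\|_\infty)}.$$

The phases $\varphi_C$ are independent and uniform on $[0,1]$. The function $\Phi$ is a smooth 1-periodic triangle wave, with $|\Phi|,|\Phi'|\le1$ and $|\Phi'|=1$ on a fraction $1-1/l$ of its period. The stated bounds follow. In both constructions, the law of $\nabla\omega_l(x)$ at a fixed core point is within $1/l$ of $\nu_{x_C}$.

*Step 1: the gradients.* Consider a hybrid run that returns the values of $f+\zeta$ and the gradients of $f+\zeta+\omega_l$. Couple it with the noisy run, one query at a time. A query in the core of an unvisited cube sees fresh randomness. So the coupling fails with probability at most

$$\mathbb P(\text{a query misses the cores, or two share a cube})+\mathbb E\sum_t\big(\|\nu_{x_t}-\nu_{x_{C(x_t)}}\|_{\rm TV}+1/l\big),$$

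computed under the noisy run. Its points are distinct and independent of the grid. The bound tends to zero by dominated convergence.

*Step 2: the values.* Say that $\mathbf k=(k_1,\dots,k_n)$ *isolates* a transcript if each $H_{k_t}$ equals one near $x_t$ and zero near all other query points. Every transcript is isolated by some tuple. Enumerate the tuples, and let $\mathcal T_{\mathbf k}$ be the set of transcripts whose first isolating tuple is $\mathbf k$.

Fix $\mathbf k$. Condition on the seed, on $\omega_l$, and on all $\xi_k$ with $k\notin\mathbf k$. Put $F=f+\sum_{k\notin\mathbf k}e_k\xi_kH_k$. For $\iota\in\{0,1\}$, consider the auxiliary run whose $t$th answer is

$$\big(F(x_t)+e_{k_t}\xi_{k_t}+\iota\,\omega_l(x_t),\ \nabla F(x_t)+\nabla\omega_l(x_t)\big).$$

Compare $\iota=0$ with the hybrid run, and $\iota=1$ with the true run on $f+\zeta+\omega_l$. In each pair, if either transcript lies in $\mathcal T_{\mathbf k}$, the two coincide, by induction on $t$.

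Given the past, the $t$th auxiliary value is uniform on an interval of length $2e_{k_t}$. The two auxiliary laws are therefore within $\sum_t\|\omega_l\|_\infty/(2e_{k_t})\to0$ of each other. Hence the hybrid and true laws, restricted to any fixed $\mathcal T_{\mathbf k}$, have distance tending to zero. By Step 1, finitely many of these sets carry all but an arbitrarily small part of the hybrid law for large $l$. This proves the lemma. ∎

Let $T$ be unbiased. Bounded second moments give uniform integrability, and $\mathbb E\zeta=0$. Letting $l\to\infty$ therefore has two consequences for the noisy run.

- **(N1)** If $T$ is robust, then $\mathbb ET=G(f)$. Moreover, $\mathbb E|T|^2$ is bounded independently of $f$ and $\nu$.
- **(N2)** Suppose that $\mathcal R(T)<\infty$, that $\nu$ is constant and symmetric, and that $\|\nabla f\|_\infty+\delta+R<1$. Then $\mathbb ET=G(f)$, and every coordinate projection $\Pi$ satisfies $\mathbb E|\Pi T|^2\le\mathcal R(T)/n+\mathbb E|\Pi G(f+\zeta)|^2$.

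The second-moment bounds use lower semicontinuity under convergence in law. In (N2), the imitating objectives lie in $\mathcal B_1$ for large $l$.

## C Proof of the lower bounds

Assume $\mathcal R(T)<\infty$, and fix $\delta\in(0,1/20]$. All $o(1)$ terms refer to $d\to\infty$ with $\delta$ fixed, and are uniform over estimators.

### C.1 A random objective

Put $r=\lceil\log_2(2n)\rceil$ and $D=d-r$, and write $x=(x',x'')\in\mathbb R^r\times\mathbb R^D$. Let $T''$ and $G''$ denote the last $D$ coordinates. Index the $2^r\in[2n,4n]$ open orthants of $\mathbb R^r$ by $j$.

Let $\chi(x')$ be the mollification of $\min\{1,(r\min_i|x'_i|/\delta-1)_+\}$ by a radial kernel of radius $\delta/(2r)$. It vanishes near the coordinate hyperplanes, and

$$0\le\chi\le1,\qquad|\nabla\chi|\le r/\delta,\qquad\bar\chi:=\mathbb E_p\chi\ge1-2\delta.$$

In one case below, we will set $\chi$ to zero on at most half of the orthants. By symmetry, we then have $\bar\chi\ge(1-2\delta)/2$.

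Define

$$\beta=\delta^2/r,\qquad\alpha=D/\delta^2,\qquad\sigma^2=(1-5\delta)^2/D.$$

For a parameter $\mu\in\mathbb R^D$, draw independent $a_j\sim\mathcal N(\mu,\alpha^{-1}I_D)$, and put $\bar a_j=a_j1\{|a_j|\le2\delta\}$. On orthant $j$, set

$$f(x)=\beta\chi(x')\sin(\bar a_j\cdot x''),\qquad\lambda(x)=\beta\chi(x')\cos(\bar a_j\cdot x'').$$

Extend both by zero to the hyperplanes. They are smooth, $|\nabla f|\le2\delta$, and $\nabla_{x''}f=\lambda\bar a_j$.

Fix $\vartheta\in[0,1]$, with $\vartheta=0$ unless $T$ is robust. Write $\lambda_t=\lambda(x_t)$. Use the noisy run with noise $(0,\bar\eta_t)$, where

$$\eta_t\sim\mathcal N(-\vartheta\lambda_t\mu,\ \sigma^2I_D),\qquad\bar\eta_t=\eta_t1\{|\eta_t|\le1-4\delta\}.$$

Thus the reported gradients conceal a fraction $\vartheta$ of the slope $\mu$. Write $\mathbb E_\mu$ for expectation over the whole experiment.

### C.2 What unbiasedness requires

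Let $\bar\chi_j\le2^{-r}$ be the Gaussian integral of $\chi$ over orthant $j$. Then

$$G''(f)=\beta\sum_j\bar\chi_j\,\bar a_je^{-|\bar a_j|^2/2}.$$

At $\mu=0$ the summands are independent and centered, so $\mathbb E_0|G''(f)|^2\le\beta^2\delta^22^{-r}$. Also, $G(\zeta)$ is centered, independent of $f$, and at most $\delta/n$ in norm. The noise is symmetric at $\mu=0$, so (N2) gives

$$n\,\mathbb E_0|T''|^2\le\mathcal R(T)+2\delta^2. \tag{10}$$

By (N1), or by (N2) when $\vartheta=0$, we have for every $\mu$

$$\mathbb E_\mu T''=\beta\bar\chi\,\mathbb E_\mu\big[\bar a_1e^{-|\bar a_1|^2/2}\big]. \tag{11}$$

The output is a function of the seed, $\zeta$, $(a_j)$ and $(\eta_t)$ that does not involve $\mu$. The likelihood ratio of these variables against $\mu=0$ is $\exp(\mu\cdot S-|\mu|^2H/2)$, where

$$S=\alpha\sum_ja_j-\frac{\vartheta}{\sigma^2}\sum_t\lambda_t\eta_t,\qquad H=2^r\alpha+\frac{\vartheta^2}{\sigma^2}\sum_t\lambda_t^2\le\bar H:=2^r\alpha+\frac{n\beta^2}{\sigma^2}.$$

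In particular, $\mathbb E_0e^{\mu\cdot S}\le e^{|\mu|^2\bar H/2}$. This gives $\|S\|_4=O(\sqrt{D\bar H})$ and, with Eq. (10), justifies differentiation under the expectation. Taking the divergence of Eq. (11) at $\mu=0$,

$$\mathbb E_0[T''\cdot S]=\beta\bar\chi\alpha\,\mathbb E_0\big[|\bar a_1|^2e^{-|\bar a_1|^2/2}\big]\ge(1-\delta)\beta\bar\chi D \tag{12}$$

for large $d$, because $|a_1|\to\delta$ in probability. From now on $\mu=0$.

### C.3 What the queries can reveal

Run a second experiment on the same variables, with both truncations removed. Write $\tilde T$ and $\tilde S$ for its versions of $T''$ and $S$. In this subsection, $x_t$ and $\lambda_t$ also refer to this run.

Let $\mathcal G$ be generated by the seed, $\zeta$, and the observations

$$u_t=a_j\cdot x_t'',\qquad g_t=\lambda_ta_j+\eta_t,$$

where $j$ is the orthant of $x_t'$. On a hyperplane, put $u_t=0$ and $g_t=\eta_t$. Since $\lambda_t=\beta\chi(x_t')\cos u_t$, these observations determine the transcript and hence $\tilde T$.

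For each orthant, let $m_j$ be the number of queries in it, and let $k_j\le\min(m_j,D)$ be the dimension of the span of their vectors $x_t''$. Let $P_j^\perp$ project onto the orthogonal complement of that span. Put

$$w_j=\sigma^{-2}\sum_{t\text{ in orthant }j}\lambda_t^2\le m_j\beta^2/\sigma^2.$$

Each step observes one linear functional of some $a_j$ exactly, followed by a known multiple of $a_j$ with Gaussian noise. The functional and the multiple depend only on earlier observations. By induction, the $a_j$ are independent and Gaussian given $\mathcal G$, with covariances $P_j^\perp/(\alpha+w_j)$.

Substituting $\eta_t=g_t-\lambda_ta_j$ shows that $\tilde S$ equals $\sum_j(\alpha+\vartheta w_j)a_j$ plus a $\mathcal G$-measurable vector. Therefore

$$\operatorname{tr}\operatorname{Cov}(\tilde S\mid\mathcal G)=\sum_j(D-k_j)\frac{(\alpha+\vartheta w_j)^2}{\alpha+w_j}.$$

The terms defining $\tilde S$ are orthogonal, so $\mathbb E|\tilde S|^2=D\,\mathbb E\sum_j(\alpha+\vartheta^2w_j)$. We now use the identity

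$$\alpha+\vartheta^2w-\frac{(\alpha+\vartheta w)^2}{\alpha+w}=\frac{(1-\vartheta)^2\alpha w}{\alpha+w}\in\big[0,(1-\vartheta)^2w\big].$$

It shows that $\operatorname{tr}\operatorname{Cov}(\tilde S\mid\mathcal G)\le D\bar H$. Since $\sum_jk_j\le n$, it also shows that $\hat S=\mathbb E[\tilde S\mid\mathcal G]$ satisfies

$$\mathbb E|\hat S|^2\le n\alpha+\frac{nD\beta^2}{\sigma^2}\Gamma=n\beta^2D^2\Big(\frac{r^2}{\delta^6D}+\frac{\Gamma}{(1-5\delta)^2}\Big), \tag{13}$$

where

$$\Gamma:=\frac{\sigma^2}{nD\beta^2}\,\mathbb E\sum_jw_j\big[\vartheta^2k_j+(1-\vartheta)^2(D-k_j)\big]. \tag{14}$$

### C.4 Restoring the truncations

Let $\mathcal E$ be the event that nothing is truncated. The two experiments agree on $\mathcal E$. Chi-square tail bounds give $\mathbb P(\mathcal E^c)\le5ne^{-c_\delta D}$ for some $c_\delta>0$. Decompose

$$\mathbb E[T''\cdot S]=\mathbb E[T''\cdot\hat S\,1_{\mathcal E}]+\mathbb E[T''\cdot S\,1_{\mathcal E^c}]+\mathbb E[\tilde T\cdot(\tilde S-\hat S)1_{\mathcal E}].$$

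The first term is at most $\|T''\|_2\|\hat S\|_2$. The second is at most $\|T''\|_2\|S\|_4\,\mathbb P(\mathcal E^c)^{1/4}$.

For the third, put $\pi=\mathbb P(\mathcal E\mid\mathcal G)$, so that $\mathbb E[\pi|\tilde T|^2]\le\|T''\|_2^2$. Conditional Cauchy–Schwarz bounds this term by

$$\mathbb E\Big[|\tilde T|\sqrt{D\bar H\,\pi(1-\pi)}\Big]\le\|T''\|_2\sqrt{D\bar H\,\mathbb P(\mathcal E^c)}.$$

We have $\bar H=O_\delta(nD)$ and $\log n=o(D)$. Hence $\mathbb E[T''\cdot S]\le\|T''\|_2(\|\hat S\|_2+o(1))$. The right-hand side of Eq. (13) is at least $n\alpha\ge1$, so Eqs. (10), (12) and (13) combine to give

$$\mathcal R(T)+2\delta^2\ \ge\ (1-o(1))\,\frac{(1-\delta)^2\bar\chi^2}{r^2/(\delta^6D)+\Gamma/(1-5\delta)^2}. \tag{15}$$

### C.5 The four cases

By assumption, $r^2/D\to0$.

**(a)** Take $\vartheta=0$, which does not require robustness. Then $\Gamma\le1$. In Eq. (15), let $d\to\infty$ and then $\delta\to0$.

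**(b)** Take $\vartheta=1/2$. The bracket in Eq. (14) equals $D/4$ for every value of $k_j$, that is, wherever the estimator places its queries. Thus $\Gamma\le1/4$, and the same limits give $\mathcal R(T)\ge4-o(1)$.

**(c)** Take $\vartheta=1$ and $\delta=1/20$. If $n\le s$, then $k_j\le s$ and $\Gamma\le s/D$.

If $T$ uses groups of size $s$, let $m_j$ count its original queries in orthant $j$, including repetitions. The law of these counts does not depend on the objective. At most $n\le2^{r-1}$ orthants have $\mathbb Em_j>1$. Set $\chi=0$ on them, so that $w_j=0$ there. On every other orthant, independence of the groups gives

$$\mathbb Em_j^2\le(\mathbb Em_j)^2+s\,\mathbb Em_j\le(s+1)\,\mathbb Em_j.$$

Hence $\Gamma\le(s+1)/D$.

In both cases, Eq. (15) gives $\mathcal R(T)+1=\Omega(d/(s+r^2))$. By (a), $\mathcal R(T)\ge1/2$ for large $d$, so the added constant can be dropped.

**(d)** Merge the weights of repeated points. Apply (N1) with $f=0$ and with noise uniform on the $2d$ coordinate vectors of length $R$. Given the seed and $\zeta$, the noise terms are independent and centered. Thus

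$$\mathbb E|T|^2\ge\frac{R^2}{d}\,\mathbb E\sum_t\|U_t\|_{\rm Frob}^2.$$

The left-hand side is bounded independently of $R$, so every $U_t$ vanishes almost surely.

The output therefore depends only on the seed and the values. Take $\vartheta=0$ and $\delta=1/20$, and omit the $g_t$ from $\mathcal G$. The conditional covariances become $P_j^\perp/\alpha$, so $\mathbb E|\hat S|^2=\alpha\,\mathbb E\sum_jk_j\le n\alpha$. Eq. (15) then holds with $\Gamma$ replaced by zero, which gives $\mathcal R(T)=\Omega(d/r^2)$. ∎
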